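# Ant Colony Optimization and the Minimum Cut Problem: A Short Proof of the Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ant Colony Optimization (ACO) can fail on problems that are easy for classical algorithms. Kötzing, Lehre, Neumann and Oliveto showed this for the minimum cut problem. Their instance consists of two $n$-cliques joined by light edges. Without heuristic information, and for a particular choice of pheromone values, their algorithm MMAS\* needs exponential time on it with probability $1-O(n^{-(1-\delta)})$, for each constant $0<\delta<1$. We give a short, self-contained proof that avoids any analysis of the pheromone dynamics. With high probability the initial solution is already a local optimum, and symmetry hides the only better cut. For the same algorithm and instance, still without heuristic information, the proof gives probability $1-O(\log^3 n/n)$ for all pheromone values $0<\ell\le h$.

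**Keywords:** Ant Colony Optimization, minimum cut, runtime analysis, symmetry

## 1. INTRODUCTION

ACO algorithms build solutions by random choices, which are biased by pheromone values and by heuristic information. Runtime analyses ask when these biases help. For the minimum cut problem, Kötzing, Lehre, Neumann and Oliveto [9] studied an algorithm called MMAS\*. When it follows the edge weights alone, it acts like the random contraction algorithm of Karger and Stein [7] and succeeds in expected polynomial time. For several other settings they proved exponential lower bounds.

Their main lower bound, Theorem 5 of [9], concerns the setting in which only pheromones are used. Its proof divides the run into two phases. It tracks the leaves and the light edges of the current forest, bounds how fast this forest changes, and estimates the probabilities of entering and leaving a local optimum. It uses five propositions and a theorem of Gerke et al. [5] on the leaves of a random tree. We are not aware of another proof.

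In this paper, we replace that analysis by two observations.

1. With high probability, the *initial* solution cuts off a single vertex. From then on, only the minimum cut can be accepted.
2. Until it accepts a new solution, the algorithm samples without any knowledge of the weights. The minimum cut is then no more likely than any other partition into two equal halves.

Neither observation depends on the pheromone values. We therefore obtain the theorem for all of them, with a smaller error probability and an explicit exponent.

The tools are classical, and our contribution is their application to this theorem. The first observation is a quantitative form of the fact that isolated vertices are the last obstacle to the connectivity of a random graph (Erdős and Rényi [4], Bollobás and Thomason [1]). We prove it by their approach of counting small components. We also use an estimate of the connection probability that goes back to Stepanov [10] and Knuth and Schönhage [8]; the coin-flipping proof given here is that of van der Hofstad and Spencer [6, proof of Theorem 1.1]. The second observation is a needle-in-a-haystack argument, as in black-box complexity [3]. Doerr [2] used symmetry in a similar way to simplify a lower bound for a genetic algorithm. All the facts we need are proved below.

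Section 2 recalls the algorithm, Section 3 contains the theorem and its proof, and Section 4 concludes.

## 2. THE ALGORITHM

Let $G=(V,E)$ be a connected graph with positive edge weights $w$. A *cut* is a partition of $V$ into two nonempty sets, and its *cost* is the total weight of the edges between them. A *solution* is a spanning forest $x$ with exactly two components. These components form a cut, whose cost we denote by $f(x)$.

The algorithm has exponents $\alpha,\beta\ge0$ and pheromone values $0<\ell\le h$.

> **Construct($\tau$).** Start with the empty forest on $V$. Repeat $|V|-2$ times: among the edges joining two different components, add an edge $uv$ with probability proportional to $\tau(uv)^\alpha\, w(uv)^\beta$. Return the forest.

> **MMAS\*.** Initialize $x^*\leftarrow$ Construct($\tau$), with $\tau$ equal on all edges. In each iteration:
> 1. Set $\tau=h$ on the edges of $x^*$ and $\tau=\ell$ on all other edges.
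> 2. Let $x\leftarrow$ Construct($\tau$).
> 3. If $f(x)<f(x^*)$, *accept* $x$, that is, set $x^*\leftarrow x$.

In [9], Construct is a walk on a construction graph whose arcs carry the pheromones. The value on an arc depends only on the edge of $G$ that it leads to, so the two descriptions agree. The inequality in step 3 is printed in reverse in the pseudocode of [9]. The analysis there, like ours, accepts strict decreases in cost.

## 3. THE LOWER BOUND FOR $\beta=0$

### 3.1 The Instance and the Result

**DEFINITION 1** ([9]). *Let $n\ge2$ and $0<\varepsilon<1/n$. The graph $G_n$ is the complete graph on $V=V_1\cup V_2$, where $V_1$ and $V_2$ are disjoint sets of size $n$. Edges inside $V_1$ or $V_2$ have weight $1$, and all other edges have weight $\varepsilon$.*

We call a cut a *singleton cut* if one of its sides is a single vertex. The following fact is Proposition 1 of [9], for which we give a shorter proof.

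**PROPOSITION 1.** *All singleton cuts of $G_n$ have the same cost, and $\{V_1,V_2\}$ is the only cut of smaller cost.*

PROOF. Charge $\varepsilon$ for every edge of a cut, and a further $1-\varepsilon$ for each of its edges inside $V_1$ or $V_2$. Every cut has at least $2n-1$ edges. A cut other than $\{V_1,V_2\}$ splits $V_1$ or $V_2$, so at least $n-1$ of its edges pay the further charge. Its cost is therefore at least
$$(2n-1)\varepsilon+(n-1)(1-\varepsilon)=n-1+\varepsilon n,$$
which is the cost of every singleton cut. Since $\varepsilon n<1$, the cut $\{V_1,V_2\}$ costs $\varepsilon n^2=\varepsilon n(n-1)+\varepsilon n<n-1+\varepsilon n$. □

We can now state the main result.

**THEOREM 1.** *Let $\beta=0$, $\alpha\ge0$ and $0<\ell\le h$. For every integer $T\ge1$, the probability that MMAS\* finds the minimum cut of $G_n$ during the initialization or the first $T$ iterations is at most*
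$$O\!\left(\frac{\log^3 n}{n}\right)+\frac{2T}{\binom{2n}{n}},$$
*where the implied constant is absolute. In particular, for every constant $0<c<\ln4$, with probability $1-O(\log^3n/n)$ MMAS\* has not found the minimum cut within $e^{cn}$ iterations.*

Theorem 5 of [9] takes $\alpha=1$, $\beta=0$ and $h=(|E|-2n+2)(\log n)\ell$. It asserts that, for each constant $0<\delta<1$ and some $c>0$, the minimum cut is not found within $e^{cn}$ iterations with probability $1-O(n^{-(1-\delta)})$. This follows from Theorem 1 with $c=1$.

We first show that the initial solution is likely to be a singleton cut, and then apply symmetry.

### 3.2 The Initial Solution

**LEMMA 1** ([6, 8, 10]). *Join each pair of $k\ge2$ vertices independently with probability $p=1-q$. The resulting graph is connected with probability at most $(1-q^k)^{k-1}\le(kp)^{k-1}$.*

PROOF. Run a breadth-first search from a fixed root, testing only pairs that lead to a vertex not yet reached. No pair is tested twice, and each vertex is the target of fewer than $k$ tests. We may therefore give each non-root vertex its own $k$ independent coins, each with success probability $p$, and use them to decide the successive tests aimed at it. The search reaches every vertex only if all $k-1$ non-root vertices have a successful coin. This has probability $(1-q^k)^{k-1}$. Finally, $1-q^k\le kp$. □

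**PROPOSITION 2.** *For $\beta=0$, the initial solution of MMAS\* on $G_n$ is a singleton cut with probability $1-O(\log^3n/n)$.*

PROOF. Give the edges independent uniform arrival times in $[0,1]$, and let $R_t$ be the graph of the edges that have arrived by time $t$. Scan the edges in order of arrival, keeping those that join two different components. Each edge kept is uniform among the edges that are feasible at that moment, exactly as in the first call of Construct. Hence we may take the initial cut to be the partition of $R_t$ into components at a time when there are exactly two.

Let $n$ be large, and define $p=1-q$ by $q^{2n}=(\ln n)/n$. Then $p\le-\ln q\le(\ln n)/(2n)$, and in particular $q\to1$. We consider three failure events.

**(a)** *The graph $R_p$ is connected.* By Lemma 1, this has probability at most
$$\left(1-\frac{\ln n}{n}\right)^{2n-1}\le\frac1n.$$

**(b)** *The graph $R_p$ has a component of size $k$ with $2\le k\le n$.* By Lemma 1, a given set of $k$ vertices is a component with probability at most $(kp)^{k-1}q^{k(2n-k)}$. Put $r=q^{n-2}=O\big(\sqrt{(\log n)/n}\,\big)$. We have $\binom{2n}{k}\le(2en/k)^k$ and
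$$k(2n-k)-(k+2)(n-2)=(k-2)(n-k)+4>0.$$
The probability of (b) is therefore at most
$$\sum_{k=2}^{n}\binom{2n}{k}(kp)^{k-1}r^{k+2}
\le\frac{r^2}{p}\sum_{k\ge2}(2enpr)^k
=O(n^2pr^4)=O\!\left(\frac{\log^3n}{n}\right).$$
Here the geometric series is of the order of its first term, because $2enpr\to0$.

**(c)** *There are two isolated vertices $u,v$ of $R_p$ such that $uv$ is the first edge to arrive at $u$.* A given pair of vertices is isolated with probability $q^{4n-3}$. Conditioned on this, each of the $2n-1$ edges at $u$ is equally likely to arrive first. Summing over the $2n(2n-1)$ ordered pairs bounds the probability of (c) by
$$2n\,q^{4n-3}=O\!\left(\frac{\log^2n}{n}\right).$$

Suppose that no failure occurs. Without (b), each component of $R_p$ is an isolated vertex or has more than $n$ vertices, so there is at most one large component. Without (a), there is an isolated vertex. Without (c), the first edge at each isolated vertex leads to a vertex that is not isolated in $R_p$. Thus the large component exists, and each isolated vertex stays isolated until it joins that component.

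It follows that every $R_t$ with $t\ge p$ consists of one large component and isolated vertices. Since $R_p$ is disconnected, one of these graphs has exactly two components, and they form a singleton cut. □

### 3.3 The Symmetry Argument

PROOF OF THEOREM 1. Let $x_0$ be the initial solution. Given $x_0$, let $y_1,\dots,y_T$ be independent outputs of Construct with pheromone value $h$ on the edges of $x_0$ and $\ell$ elsewhere. Rejected solutions do not change the pheromones. We may therefore let MMAS\* use $y_t$ in iteration $t$, up to and including the first iteration in which it accepts a solution.

If $x_0$ is a singleton cut, then by Proposition 1 the first solution accepted is optimal. Hence MMAS\* can succeed within $T$ iterations only if

- $x_0$ is not a singleton cut, or
- one of $y_1,\dots,y_T$ gives the cut $\{V_1,V_2\}$.

By Proposition 2, the first event has probability $O(\log^3n/n)$.

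For the second event, we do not condition on any property of $x_0$. Since $\beta=0$, the experiment that draws $x_0$ and then $y_t$ never consults the weights. It runs on a complete graph and starts with equal pheromones, so the distribution of $y_t$ is invariant under all permutations of $V$. The $\frac12\binom{2n}{n}$ cuts with two sides of size $n$ are thus equally likely, and each has probability at most $2/\binom{2n}{n}$. A union bound over $t$ proves the first claim.

The second claim follows from $\binom{2n}{n}\ge4^n/(2n+1)$, which makes $2e^{cn}/\binom{2n}{n}$ exponentially small for every constant $c<\ln4$. □

## 4. CONCLUSIONS

We have derived Theorem 5 of [9] from the shape of the initial solution and the symmetry of the complete graph. The proof also explains why no choice of $\alpha$, $h$ and $\ell$ helps on $G_n$ when $\beta=0$. With high probability, the only solution reinforced for exponentially many iterations is one that was chosen without looking at the weights.

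The other results of [9] already have short proofs, and we have not revisited them. In particular, for ratios $h/\ell<n^{2-\delta}$, Theorem 4 of [9] gives a smaller error probability than our Theorem 1, over a shorter time span.

## 5. REFERENCES

[1] B. Bollobás and A. Thomason. Random graphs of small order. In *Random Graphs '83*, Annals of Discrete Mathematics 28, pages 47–97. North-Holland, 1985.

[2] B. Doerr. Runtime analysis of evolutionary algorithms via symmetry arguments. *Information Processing Letters*, 166:106064, 2021. arXiv:2006.04663.

[3] S. Droste, T. Jansen, and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39(4):525–544, 2006.

[4] P. Erdős and A. Rényi. On random graphs I. *Publicationes Mathematicae Debrecen*, 6:290–297, 1959.

[5] S. Gerke, D. Schlatter, A. Steger, and A. Taraz. The random planar graph process. *Random Structures and Algorithms*, 32(2):236–261, 2008.

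[6] R. van der Hofstad and J. Spencer. Counting connected graphs asymptotically. *European Journal of Combinatorics*, 27(8):1294–1320, 2006. arXiv:math/0502579.

[7] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43(4):601–640, 1996.

[8] D. E. Knuth and A. Schönhage. The expected linearity of a simple equivalence algorithm. *Theoretical Computer Science*, 6(3):281–315, 1978.

[9] T. Kötzing, P. K. Lehre, F. Neumann, and P. S. Oliveto. Ant colony optimization and the minimum cut problem. In *Proceedings of GECCO '10*, pages 1393–1400. ACM, 2010.

[10] V. E. Stepanov. On the probability of connectedness of a random graph $\mathscr G_m(t)$. *Theory of Probability and Its Applications*, 15(1):55–67, 1970.
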